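\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry}
\def\cA{\mathcal A}\def\cD{\mathcal D}\def\cK{\mathcal K}\def\cP{\mathcal P}
\def\E{\mathsf E}\def\P{\mathsf P}\def\R{\mathbb R}\def\N{\mathbb N}
\def\e{\mathrm e}\def\ud{\,\mathrm d}
\def\st{\mathsf t}\def\sz{\mathsf z}\def\sh{\mathsf h}
\newcommand{\eps}{\varepsilon}\newcommand{\ind}{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title[Annuitization with many health shocks]{Optimal Annuitization with Many Health Shocks\\ and the Error of Carr's Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Buttarazzi, De Angelis and Stabile reduce optimal annuitization under a mortality force with $N$ jumps to nested one-dimensional stopping problems. We determine how fast this model approaches the one with a smooth, non-decreasing, age-dependent mortality force, when the right to annuitize lapses at a maximal age. We work in the regime where there is a purchase incentive, the fund's return exceeds its dividend rate, and the gain from waiting increases with wealth. Both the value and the optimal threshold have an expansion $c_0+c_1N^{-1}+(c_2+o(1))N^{-3/2}\log^2N$. The coefficient $c_2$ is non-zero for the threshold, and for the value in the continuation region. With constant mortality the recursion is Carr's randomization of the American put. We thus obtain the first two error terms of that method, with explicit coefficients, in the Black--Scholes model with dividend yield below the interest rate. It follows that Richardson extrapolation in integer powers of $1/N$, on any fixed number $J\ge2$ of points, has error of exact order $N^{-3/2}\log^2N$ in the continuation region.
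\end{abstract}

\maketitle

\section{Introduction}

Ageing is what makes the timing of an annuity purchase hard to compute. With a constant mortality force the optimal rule is a constant wealth threshold. With an age-dependent force the threshold is a curve, characterised by a non-linear integral equation \cite{DS}. Buttarazzi, De Angelis and Stabile \cite{BDS} let the mortality force change only at $N$ health shocks, separated by exponential times, and obtain a chain of one-dimensional problems (see also \cite{Bu} for a single shock). They argue that nothing is lost in applications, because $N$ can be taken large.

In this paper we ask how much is lost for a given $N$, and whether the loss can be removed by extrapolating from small values of $N$. We let the shocks move the individual along a life table. We also add one feature to the model of \cite{BDS}: the annuity is no longer offered beyond a maximal age. Under Assumption \ref{ass:1} we find the first two terms of the error, for the value and for the threshold.

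\subsection{Randomized clocks}

The recursion of \cite{BDS} has the form of a well-known method in option pricing. Carr \cite{Carr} replaced the maturity of an American put by the $N$-th jump time of a Poisson process and solved the resulting problems explicitly. He then applied Richardson extrapolation, which presupposes an expansion of the error in integer powers of $1/N$. The method is normally used in this extrapolated form (cf.\ \cite{BCN}).

Bouchard, El Karoui and Touzi \cite{BET} proved convergence. The recursion is an implicit Euler scheme, and first-order bounds in Hilbert norms are known for such schemes \cite{NSV}. For barrier options, where the boundary is given, the extrapolation was justified by Levendorski\u{\i} \cite{Lev}. For the binomial approximation of the American put, Lamberton \cite{Lam} obtained the rate $1/N$ up to logarithms. We know of no earlier result that identifies the error of Carr's method for the put beyond first order.

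\subsection{Mathematical contribution}

We show that the expansion in integer powers is correct at order $1/N$ and false at the next order. For the put, when the interest rate exceeds the dividend yield, the second term amounts to lengthening the maturity by an explicit multiple of $N^{-3/2}\log^2N$ (Theorem \ref{thm:put}). The same term appears in the annuitization problem, where the coefficients depend on time and the boundary need not be monotone (Theorem \ref{thm:ann}).

The term is created during the last $O(\log N)$ jumps. Near the deadline the boundary is determined by a large deviation of the fund. Over an exponential time the log-return has exponential tails, and over $O(\log N)$ steps the relevant large deviations are still not Gaussian. This changes the early exercise premium by $N^{-1}\log N$ on an interval of length $N^{-1/2}\log N$.

The difficulty is that the scheme can only be linearised around its limit much further from the deadline. To bridge the gap we approximate the premium, up to any power of the logarithm, by the price of a European claim whose payoff depends analytically on the step size. Representing American prices through European ones is an idea of Jourdain and Martini \cite{JM}, and our upper bound is a martingale bound as in \cite{Rog}. For the behaviour of the put boundary near maturity in continuous time see \cite{BBRS,CC,LV}. Our regularity estimates follow a familiar route: Lipschitz continuity (cf.\ \cite{DL,DS}) and then a bootstrap for the Stefan problem (cf.\ \cite{Sch}).

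We do not treat an acquisition fee, the problem without a deadline, or a put whose dividend yield is at least the interest rate.

\subsection{Structure of the paper}

Section \ref{sec:2} sets up the problem and states the main results. Section \ref{sec:3} gives the consequences for the put and for extrapolation. Section \ref{sec:4} studies the limit problem, and Section \ref{sec:5} studies the problem with jumps and completes the proofs. The European claim is constructed in Appendix \ref{app}.

\section{Problem Formulation}\label{sec:2}

\subsection{Financial and demographic modelling}

Wealth is held in a fund with dividend rate $\alpha\ge0$ and dynamics
\[
\ud X_t=(\theta-\alpha)X_t\ud t+\sigma X_t\ud B_t,\qquad X_0=x>0,
\]
where $B$ is a Brownian motion and $\sigma>0$. Fix $T>0$ and a non-decreasing $C^\infty$ function $\bar\mu:[0,T]\to(0,\infty)$. The mortality force is $\mu_t=\bar\mu(\mathsf a_t)$, and we compare two models for the biological age $\mathsf a$:
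\[
\mathsf a_t=t\wedge T\qquad\text{and}\qquad \mathsf a_t=\tfrac TN\,(n_t\wedge N).
\]
Here $(n_t)$ is a Poisson process of rate $N/T$, independent of $B$. In the second model $\mu$ is a mortality force with $N$ jumps in the class of \cite{BDS}. The deadline is $\vartheta=\inf\{t:\mathsf a_t=T\}$.

\subsection{Optimization problem}

Let $\rho>0$ be the discount rate and $\nu\in[0,1]$ the bequest weight. An annuity bought at time $\tau$ pays $\hat\pi(X_\tau-K)$ per year, with $\hat\pi>0$. Set $D_t=\exp(-\int_0^t(\rho+\mu_s)\ud s)$, and let $\hat f_t=\hat\pi D_t^{-1}\E[\int_t^\infty D_s\ud s\,|\,\mathsf a_t]$ be the money's worth. The criterion of \cite{BDS} is
\begin{equation}\label{eq:V}
\sup_\tau\E\Big[\int_0^\tau D_t(\alpha+\nu\mu_t)X_t\ud t+\ind_{\{\tau<\infty\}}D_\tau\hat f_\tau(X_\tau-K)\Big].
\end{equation}
We take the supremum over stopping times of $(B,\mathsf a)$ with values in $[0,\vartheta]\cup\{\infty\}$. We call it $V(x)$ in the first model and $V^N(x)$ in the second. Put
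\[
R_t=\alpha+\nu\mu_t-\hat\pi+(\theta-\alpha)\hat f_t .
\]
In the first model this is a deterministic function $R(t)$.

\begin{assumption}\label{ass:1}
$K<0$, $\;0<\theta-\alpha<\rho+\bar\mu(0)$, and $R>0$ on $[0,T]$.
\end{assumption}

This corresponds to the regime of \cite{BDS} in which the annuity is bought when wealth falls below a threshold. The last condition holds, for example, if $\hat\pi\le\alpha+\nu\bar\mu(0)$.

\subsection{A recursive formulation}

The process $D_t\hat f_t+\hat\pi\int_0^tD_s\ud s$ is a martingale independent of $X$. Integrating by parts, \eqref{eq:V} equals
\[
\hat f_0(x-K)+\sup_\tau\E\int_0^\tau D_t(R_tX_t+\hat\pi K)\ud t .
\]
At the deadline one stops at once or never. With $\bar r=\rho+\bar\mu(T)$, the value of that choice is $(\hat\pi|K|/\bar r)(X_\vartheta/\bar x-1)^+$, where $\bar x=\hat\pi|K|(\bar r-\theta+\alpha)/(\bar rR(T))$. We change variables to $t=\sigma^2(T-\mathsf a)/2$ and $y=\log(x/\bar x)$, and set
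\begin{gather*}
\bar t=\frac{\sigma^2T}2,\qquad h=\frac{\bar t}N,\qquad f_0=\frac{2(\theta-\alpha)}{\sigma^2},\\
r(t)=\frac{2(\rho+\bar\mu(\mathsf a))}{\sigma^2},\qquad q(t)=(r(0)-f_0)\frac{R(\mathsf a)}{R(T)}.
\end{gather*}
On the \emph{lattice} $\{0,h,\dots,\bar t\}$ define $q^h$ in the same way from the second model. Let $f=r(0)-q(t)\e^y$, $f^h=r(0)-q^h(t)\e^y$, $u_0=(\e^y-1)^+$ and
\begin{gather*}
\cA=\partial_{yy}+(f_0-1)\partial_y,\qquad \cD=\partial_t-\cA+r(t),\\
\cD^hF(t)=h^{-1}\big(F(t)-F(t-h)\big)-\cA F(t)+r(t)F(t).
\end{gather*}
Then $V(x)=\hat f_0(x-K)+(\hat\pi|K|/\bar r)u(\bar t,y)$, and the same formula gives $V^N$ in terms of $u^h$, where
\begin{equation}\label{eq:VI}
\min\{u,\cD u+f\}=0,\qquad \min\{u^h,\cD^hu^h+f^h\}=0,\qquad u(0,\cdot)=u^h(0,\cdot)=u_0 .
\end{equation}
The second problem is the recursion of \cite{BDS} in variational form.

In the second model $\hat f$ is the implicit Euler approximation of the linear ODE that it solves in the first. Such approximations have an expansion in $h$ with smooth coefficients \cite[Sec.\ II.8]{HNW}. Hence Assumption \ref{ass:1} implies the next one, which is all that the proofs use.

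\begin{assumption}\label{ass:2}
The functions $r,q,q_1$ are $C^\infty$ on $[0,\bar t]$, $r$ is positive and non-increasing, $f_0=r(0)-q(0)>0$, and $q^h=q+hq_1+O(h^2)$ uniformly on the lattice. Either $q>0$, or $q^h=q=0$ and $r$ is constant.
\end{assumption}

We write $f_1=-q_1(t)\e^y$.

\subsection{Preliminary results from optimal stopping theory}

The following facts are standard \cite{BL}. For small $h$, the problems \eqref{eq:VI} have unique solutions that are $O(1+\e^y)$. They are the values of the associated stopping problems, and the comparison principle holds. For all $p<\infty$ we have $u\in W^{1,2}_{p,\rm loc}$ for $t>0$, and $u^h(t,\cdot)\in W^{2}_{p,\rm loc}$ for $t\ge h$. In particular $u_y$ is continuous and $\cD u=-f\ind_{\{u>0\}}$ a.e.

Both $u$ and $u^h$ are non-decreasing convex functions of $\e^y$, bounded by $C\e^y$. So they are positive exactly for $y>b(t)$ and $y>b^h(t)$, respectively, for some thresholds $b$ and $b^h$. At time zero the optimal wealth thresholds are $x_*=\bar x\e^{b(\bar t)}$ and $x_*^N=\bar x\e^{b^h(\bar t)}$.

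\subsection{Expansion of the value and of the threshold}

Define the universal constant
\begin{equation}\label{eq:c}
c_*=\frac13+\int_0^1\Big(\frac1{\lambda^4}-\frac{1+\lambda^2}{\big(2\lambda^2+(1-\lambda^2)\log(1-\lambda^2)\big)^2}\Big)\ud\lambda .
\end{equation}
Lemma \ref{lem:c} shows that $c_*\ge1/3$; numerically $c_*\approx0.86$. Throughout,
\[
L=\tfrac12\log(1/h),\qquad \eps=c_*f_0\,h^{3/2}L^2 .
\]
The functions $A$ and $G$ below are defined in \eqref{eq:AG} and do not depend on $h$. They vanish for $y\le b(t)$, and their derivatives at $b(t)$ are taken from the right.

\begin{theorem}[Error expansion]\label{thm:main}
Under Assumption \ref{ass:2}, as $N\to\infty$,
\begin{align}
u^h(\bar t,y)&=u(\bar t,y)+hA(\bar t,y)+\eps G(\bar t,y)+o(\eps)\quad\text{locally uniformly in }y\in\R,\label{eq:mainu}\\
b^h(\bar t)&=b(\bar t)-\frac{hA_y+\eps G_y}{f}\big(\bar t,b(\bar t)\big)+o(\eps).\label{eq:mainb}
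\end{align}
Moreover $G>0$ for $y>b(t)$, and $G_y>0$ and $f>0$ at $y=b(t)$.
\end{theorem}

Returning to the original variables gives the next statement at once.

\begin{theorem}[Annuitization]\label{thm:ann}
Under Assumption \ref{ass:1} there are continuous functions $V_1,V_2$ and constants $x_1,x_2$ such that, locally uniformly in $x>0$,
\[
V^N=V+\frac{V_1}N+\big(V_2+o(1)\big)\frac{\log^2N}{N^{3/2}},\qquad
x_*^N=x_*+\frac{x_1}N+\big(x_2+o(1)\big)\frac{\log^2N}{N^{3/2}} .
\]
We have $V_2(x)>0$ for all $x>x_*$, and $x_2<0$.
\end{theorem}

\section{Carr's randomization and Richardson extrapolation}\label{sec:3}

Consider the Black--Scholes model with volatility $\sigma$, interest rate $\mathsf r$ and dividend yield $\mathsf q$. Let $P(T,x)$ be the price of the American put with strike $\bar x$ and maturity $T$. Let $s(T)$ be its critical price and $\tau_*$ its optimal exercise time. Carr's approximation is $P_N$, where $P_0(x)=(\bar x-x)^+$ and, for $k=1,\dots,N$,
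\[
P_k(x)=\sup_\tau\E\Big[\e^{-(\mathsf r+N/T)\tau}(\bar x-X_\tau)^++\frac NT\int_0^\tau\e^{-(\mathsf r+N/T)t}P_{k-1}(X_t)\ud t\Big].
\]
Let $s_N$ be the critical price of $P_N$.

\begin{theorem}[American put]\label{thm:put}
Let $0\le\mathsf q<\mathsf r$, and put
\[
\eps_N=\frac{c_*(\mathsf r-\mathsf q)}{2\sqrt2\,\sigma}\Big(\frac TN\Big)^{3/2}\log^2N .
\]
Then, for $x>s(T)$,
\begin{align*}
P_N(x)&=P(T,x)+\frac TN\,\mathsf A(x)+\eps_N\,\partial_TP(T,x)+o(\eps_N),\\
s_N&=s(T)-\frac TN\,\frac{\mathsf A'(s(T)+)}{\partial_x^2P(T,s(T)+)}+\eps_N\,s'(T)+o(\eps_N),
\end{align*}
where $\partial_TP(T,x)>0$, $s'(T)<0$ and
\[
\mathsf A(x)=\frac T2\,\partial_T^2P(T,x)-\E\Big[\ind_{\{\tau_*<T\}}\e^{-\mathsf r\tau_*}\,\frac{T-\tau_*}2\,\partial_T^2P(T-\tau_*,X_{\tau_*}+)\Big].
\]
\end{theorem}

Fix $J\ge2$ distinct positive integers $k_1,\dots,k_J$. The Richardson extrapolation of a sequence $(F_N)$ is the value at zero of the polynomial of degree less than $J$ through the points $(1/(k_iN),F_{k_iN})$.

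\begin{corollary}
Under the respective assumptions, the Richardson extrapolations of $V^N(x)$ for $x>x_*$, of $x_*^N$, of $P_N(x)$ for $x>s(T)$, and of $s_N$ all have error asymptotic to a non-zero multiple of $N^{-3/2}\log^2N$.
\end{corollary}

\begin{proof}
The extrapolation is $\sum_iw_iF_{k_iN}$, with fixed weights such that $\sum_iw_i=1$ and $\sum_iw_i/k_i=0$. It therefore suffices to show $\sum_iw_ik_i^{-3/2}\ne0$. This sum is the constant term of the polynomial interpolating $z^{3/2}$ at the points $1/k_i$. If it vanished, a non-trivial combination of the $J$ powers $z^{3/2},z,\dots,z^{J-1}$ would have $J$ positive zeros. That contradicts Descartes' rule of signs.
\end{proof}

\section{Optimal Annuitization with Age-Dependent Mortality}\label{sec:4}

From now on Assumption \ref{ass:2} is in force and $h$ is small. We write $\ell=\ell(t)=\log(\e+1/t)$, and $\|\cdot\|_1$ for the norm of $L^1(\R)$. The letters $C,c,\kappa$ denote positive constants, independent of $(t,y,h)$, that may change from line to line.

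A smooth function $F$ has \emph{order $n$} on a set if, for all $i,j\ge0$, it satisfies there a bound
\[
|\partial_t^i\partial_y^jF|\le C\ell^\kappa t^{n-i-j/2}.
\]
It is \emph{localised of order $n$} if these bounds hold on $\{y\ge b(t)\}$ with the extra factor $\exp(-y^+/\sqrt t)$.

\subsection{The linear problems}

Let $\Pi(t,\cdot)=\e^{t\cA}u_0$, and let $p$ solve $\cD p=0$ with $p(0,\cdot)=\delta_0$. Since $\cA u_0=\delta_0+f_0\e^y\ind_{\{y>0\}}$, we have $\Pi_t\ge p\ge0$ and $\Pi\ge u_0$. Let $U$ and $U^h$ solve $\cD U=-f$ and $\cD^hU^h=-f^h$ with initial datum $u_0$.

\begin{lemma}\label{lem:lin}
If $|t'-t|\le t/(2\ell)$ and $|y'-y|\le\sqrt{t/\ell}$, then
\begin{equation}\label{eq:Pi}
|\partial_t^i\partial_y^j\Pi(t',y')|\le C\ell^\kappa t^{-i-j/2}\big(t+\Pi(t,y)\big),
\end{equation}
with $\kappa=0$ when $i=j=0$. Moreover $U\ge c\Pi-r(0)t$, and $U^h=U+hU_1+\Theta$, where $U_1$ does not depend on $h$ and $\cD U_1=\frac12U_{tt}-f_1$. The functions $U$ and $tU_1$ obey the bound \eqref{eq:Pi} at $(t',y')=(t,y)$. For lattice $t\ge hL^4$,
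\begin{equation}\label{eq:Theta}
|\Theta|+\sqrt t\,|\Theta_y|\le C\ell^\kappa(h/t)^2(t+\Pi).
\end{equation}
\end{lemma}

\begin{proof}
Write $\Pi$ as a Gaussian integral and differentiate the kernel. Within distance $C\sqrt{t\ell}$ of $y$, the differentiated kernel at $(t',y')$ is at most $C\ell^\kappa t^{-i-j/2}$ times the kernel at $(t,y)$. The rest of the integral is $O(t^{1-i-j/2}\e^y)$, and $\e^y\le1+\Pi$. This proves \eqref{eq:Pi}.

We have $U=\beta_0\Pi+\beta_1+\beta_2\e^y$, where
\[
\dot\beta_0=-r\beta_0,\qquad \dot\beta_1=-r\beta_1-r(0),\qquad \dot\beta_2=(f_0-r)\beta_2+q,
\]
with initial values $1,0,0$. This gives the claims on $U$. Likewise, for $t=kh$,
\[
U^h=\beta_0^h\,\E[\Pi(\Gamma,y)]+\beta_1^h+\beta_2^h\e^y .
\]
Here $\beta_i^h=\beta_i+h\beta_{i,1}+O(h^2)$ are the Euler approximations, and $\Gamma$ is a sum of independent exponential variables with means $h/(1+hr(jh))$, $j\le k$. The first four moments of $\Gamma-t$ are
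\[
-h\int_0^tr+O(h^2t),\qquad ht+O(h^2t),\qquad O(h^2t),\qquad O(h^2t^2).
\]
Also $\P(|\Gamma-t|>t/(2\ell))\le2\e^{-ck/\ell^2}$, which is smaller than any power of $h$ when $k\ge L^4$. Expand $\Pi$ and $\Pi_y$ in time to third order and use \eqref{eq:Pi}. This gives \eqref{eq:Theta} with
\[
U_1=\beta_0\Big(\frac t2\Pi_{tt}-\Pi_t\int_0^tr\Big)+\beta_{0,1}\Pi+\beta_{1,1}+\beta_{2,1}\e^y .
\]
Finally, $\cD^h[(U^h-U)/h]=\frac12U_{tt}-f_1+O(h)$ locally in $\{t>0\}$. Testing against smooth functions and letting $h\to0$ gives the equation for $U_1$.
\end{proof}

\subsection{The optimal boundary}

\begin{proposition}\label{prop:b}
There is $\gamma>0$ such that
\begin{equation}\label{eq:mon}
u(t+s,y+\gamma s)\ge u(t,y)\qquad(s\ge0),
\end{equation}
and the same holds for $u^h$ on the lattice. We have $-C\sqrt{t\ell}\le b(t)\le\gamma t$ and $f(t,b(t))\ge c$, and $b$ has order $1/2$.

There is a width $\omega(t)=c\sqrt t\,\ell^{-\kappa}$ such that $\omega|\dot b|\le1$ and $\Pi\le Ct$ for $y\le b+2\omega$. On the strip $\Sigma=\{0\le y-b(t)\le2\omega(t)\}$, the function $u$ has order $1$ and $u_{yy}\ge c$.
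\end{proposition}

\begin{proof}
(\emph{Step 1: comparisons.}) Take $\gamma\ge r(0)$ so large that $q\e^{\gamma t}$ and $q^h\e^{\gamma t}$ are non-decreasing. Then $(\e^{y-\gamma t}-1)^+$ is a subsolution of both problems in \eqref{eq:VI}. This gives $b\le\gamma t$, and \eqref{eq:mon} at $t=0$. Since $r$ is non-increasing, the left-hand side of \eqref{eq:mon} is a supersolution. So \eqref{eq:mon} holds, for $u$ and for $u^h$.

Next, $u(s,y)\le\Pi(s,y)+Cs\e^y$. The function $u(t,y)+\Pi(t+s,y)-\Pi(t,y)+Cs\e^{y+Ct}$ is a supersolution of the problem solved by $u(t+s,y)$. Hence
\begin{equation}\label{eq:ut}
u(t+s,y)-u(t,y)\le\Pi(t+s,y)-\Pi(t,y)+Cs\e^y .
\end{equation}

For small $t$ we have $f\ge f_0/2$ on $[0,t]\times(-\infty,0]$, so a positive payoff requires reaching $y=0$. Thus $u\le t^2$ on $[0,t]\times(-\infty,-C\sqrt{t\ell}]$. Suppose that $[0,t]\times[y_0-\sqrt t,y_0+\sqrt t]$ lies in this set. The supersolution $f_0(y-y_0)^2/8$ then dominates $u$ there, and $u(t,y_0)=0$. For the remaining $t$, use $u\le C\e^y$ and the barrier $c(y-y_0)^2$ on $|y-y_0|\le1$, with $y_0$ very negative. This proves the lower bound on $b$. Finally, $U\le u=0$ on the boundary gives $\Pi(t,b(t))\le Ct$.

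(\emph{Step 2: Lipschitz continuity and non-degeneracy.}) Let $q>0$, and let $(t_0,y_0)$ range in a compact subset of $(0,\bar t]\times\R$. On $(t_0/2,t_0]\times(y_0-1,y_0+1)$ consider, for small $s>0$,
\[
u(t-s,y+C_2s)+C_1s\big((y-y_0)^2+t_0-t\big).
\]
By \eqref{eq:ut} it dominates $u$ on the parabolic boundary if $C_1$ is large. It is a supersolution if $C_2$ is then taken large, because $f_y\le-c$ on the cylinder. So $u(t_0,y_0)\le u(t_0-s,y_0+C_2s)$.

With \eqref{eq:mon}, this shows that $b$ is locally Lipschitz on $(0,\bar t]$ and that $|u_t|\le Cu_y$ locally. Hence $u_t$ is continuous and $u_{yy}\to f(t,b(t))$ at the boundary. Where $u>0$ we have $u_y>0$ and $\cD u_y=q\e^y>0$, so Hopf's lemma gives $f(t,b(t))>0$.

If $q=0$, the problem is the classical American put and $f=r>0$. In that case $u$ is $C^1$ \cite{DP} and $b$ is locally Lipschitz \cite{CC} for $t>0$. In both cases $f(t,b(t))\to f_0$ as $t\to0$, so $f(t,b(t))\ge c$.

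(\emph{Step 3: scale-invariant bounds.}) The function $w=u_t+\gamma u_y$ is continuous, non-negative and zero for $y\le b(t)$. For $y>b(t)$ it solves $\cD w=-\dot ru-f_t-\gamma f_y$. In the variable $y-b(t)$ this equation has locally bounded coefficients, so $w_y$ is H\"older up to the boundary by the $L^p$ estimates \cite{Lie}. Differentiating $u_y(t,b(t))=0$ gives
\begin{equation}\label{eq:stefan}
(\gamma-\dot b(t))\,f(t,b(t))=w_y(t,b(t)).
\end{equation}

Fix $t$. By \eqref{eq:ut} and \eqref{eq:Pi}, $w(s,y)\le C\ell^\kappa$ for $0\le t-s\le t/(2\ell)$ and $y\le b(t)+\sqrt{t/\ell}$. In this set $\cD w\le C$ in the weak sense. By \eqref{eq:mon}, $w$ vanishes on the line $y=b(t)-\gamma(t-s)$. The gradient estimate at a flat boundary gives
\[
w(t,y)\le C\ell^\kappa t^{-1/2}(y-b(t))\quad\text{for }0\le y-b(t)\le\sqrt{t/\ell},
\]
and so $|\dot b|\le C\ell^\kappa t^{-1/2}$. Choose $\omega\le\frac14\sqrt{t/\ell}$ of the stated form, so that $\omega|\dot b|\le1$ and $w\le1$ for $y\le b+4\omega$. The bound on $\Pi$ follows from \eqref{eq:Pi}. In $y$, the function $u$ solves
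\[
u_{yy}+(f_0-1+\gamma)u_y-ru=w+f,\qquad u=u_y=0\ \text{at }y=b(t).
\]
After reducing the constant in $\omega$, this gives $c\le u_{yy}\le C$ for $b\le y\le b+4\omega$.

Now flatten the boundary, and rescale space by $\omega(t)$, time by $\omega(t)^2$ and $u$ by $\omega(t)^2$. Then $w$ is a bounded solution of an equation with bounded coefficients and zero boundary data. The only coefficient not known to be uniformly smooth is $\omega\dot b$, and by \eqref{eq:stefan} it is as regular as the rescaled $w_y$. The $L^p$ estimates make it H\"older. Each application of the Schauder estimates then gains one spatial derivative. All constants are uniform in $t$, and scaling back gives the orders of $b$ and $u$.
\end{proof}

\subsection{The two correctors}

Let $v=u-U$. Let $Y$ be the diffusion with generator $\cA$, started at $y\ge b(t)$. In the new variables we write $D_s=\exp(-\int_{t-s}^tr)$, and we set $\tau=\inf\{s:Y_s\le b(t-s)\}\wedge t$. Define
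\begin{equation}\label{eq:AG}
\begin{aligned}
A(t,y)&=U_1(t,y)+\E\Big[\frac12\int_0^\tau D_sv_{tt}(t-s,Y_s)\ud s-\ind_{\{\tau<t\}}D_\tau U_1(t-\tau,Y_\tau)\Big],\\
G(t,y)&=p(t,y)-\E\big[\ind_{\{\tau<t\}}D_\tau\,p(t-\tau,Y_\tau)\big],
\end{aligned}
\end{equation}
and $A=G=0$ for $y<b(t)$.

\begin{lemma}\label{lem:AG}
The function $v$ is localised of order $1$. The functions $a=A-U_1$ and $G-p$ are localised of order $0$. Both $A$ and $G$ have order $0$ on $\Sigma$ and vanish at $y=b(t)$. For $y>b(t)$,
\[
\cD A=\tfrac12u_{tt}-f_1,\qquad \cD G=0,\qquad G>0 .
\]
Moreover $G_y(t,b(t))>0$.
\end{lemma}

\begin{proof}
From $\cD v=f\ind_{\{y\le b\}}$ and $b\le\gamma t$ we get $0\le v\le Ct\exp(-y^+/\sqrt t)$. On $\Sigma$ both $u$ and $U$ have order $1$. To the right of $\Sigma$ we apply interior estimates to $\cD v=0$ on cylinders of radius $c\omega$, which avoid the boundary since $\omega|\dot b|\le1$. This proves the first claim.

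For $0<s\le t$ we have
\begin{equation}\label{eq:hit}
\P(t-s\le\tau<t)\le C\,\E\Big[\ind_{\{Y_{t-s}\ge b(s)\}}\e^{-Y_{t-s}^+/\sqrt s}\Big]\le C\sqrt{\frac{s\,\ell(s)}t}\;\e^{-y^+/\sqrt t}.
\end{equation}
The first inequality is the Markov property. The second is immediate for $s\ge t/4$. For $s<t/4$ it follows from $|b(s)|\le C\sqrt{s\ell(s)}$, because the density of $Y_{t-s}$ at $y'$ is at most $Ct^{-1/2}\e^{-|y'-y|/\sqrt t}$.

On the boundary, $U_1$ and $p\le\Pi_t$ are $O(\ell^\kappa)$. By \eqref{eq:hit}, both expectations in \eqref{eq:AG} converge absolutely and are $O(\ell^\kappa\e^{-y^+/\sqrt t})$. They solve the corresponding Dirichlet problems, which gives the equations for $A$ and $G$. On $\Sigma$ the function $U_1$ has order $0$ by Lemma \ref{lem:lin}. So does $p$, being a Gaussian kernel that is $O(\ell^\kappa)$ there. Schauder estimates at scale $\omega$ now give all the derivative bounds.

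Optional stopping and Fatou's lemma give $G\ge0$. For small $t$ we have $G(t,\gamma t+\sqrt t)\ge ct^{-1/2}-C\ell^\kappa>0$. The strong maximum principle and Hopf's lemma finish the proof.
\end{proof}

\section{Optimal Annuitization with Many Jumps}\label{sec:5}

We fix a large exponent $\kappa_0\ge4$ and put $t_0=h\lceil L^{\kappa_0}\rceil$. We take $\kappa_0$ so large that, for each of the finitely many exponents $\kappa$ used below,
\begin{equation}\label{eq:k0}
\ell^\kappa h/t\to0\quad\text{and}\quad\ell^\kappa h^2t^{-1/2}\le Ch^{3/2},\qquad\text{uniformly for }t\ge t_0 .
\end{equation}
None of those exponents depends on the parameters $\kappa_1$ and $Q$ of Section \ref{sec:last}. The constants $C$ may depend on them.

\subsection{An approximate solution}

Let $H=A+(\eps/h)G$, $\beta(t)=-(H_y/f)(t,b(t))$ and $\tilde b=b+h\beta$. Since $\eps/h\to0$, the function $H$ has order $0$ on $\Sigma$ and $\beta$ has order $-1/2$, uniformly in $h$.

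\begin{proposition}\label{prop:out}
For lattice $t\ge t_0$ there is a function $\tilde u(t,\cdot)\ge0$ of class $C^{1,1}_{\rm loc}$, which vanishes for $y\le\tilde b$ and has $\tilde u_{yy}\ge c$ on $(\tilde b,b+\omega/4)$, such that
\begin{equation}\label{eq:tu}
\big|\tilde u-u-hA-\eps G-\Theta\ind_{\{y>b\}}\big|\le C\ell^\kappa h^2t^{-1}\ind_{\{|y-b|\le\omega\}} .
\end{equation}
For $t>t_0$, the residual $\varrho=\cD^h\tilde u+f^h\ind_{\{y>\tilde b\}}$ satisfies $\|\varrho(t)\|_1\le C\ell^\kappa h^2t^{-3/2}$. For $t\ge\bar t/2$ it also satisfies
\begin{equation}\label{eq:rho}
|\varrho|\le Ch^2+Ch\ind_{\{|y-\tilde b(t)|\le Ch\}} .
\end{equation}
\end{proposition}

\begin{proof}
Take a smooth cut-off, equal to $1$ on $[-\frac14,\frac14]$ and supported in $[-\frac12,\frac12]$. Let $\chi(t,y)$ be its value at $(y-b)/\omega$, and put $\xi=\beta\chi$. Define
\[
\bar u=u+h(H+\xi u_y),\qquad \hat u(t,y)=\bar u\big(t,y-h\xi(t,y)\big),\qquad \tilde u=\hat u+(1-\chi)\Theta\ind_{\{y>b\}} .
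\]
Since $u_{yy}=f$ on the boundary, the choice of $\beta$ gives $\bar u=\bar u_y=0$ there. Hence $\bar u$ is $C^{1,1}$ in $(t,y)$ across the boundary. By \eqref{eq:k0}, $h\xi/\omega$ and $h\xi_y$ are small, so $y\mapsto y-h\xi$ is increasing and maps $\tilde b$ to $b$. Also $\bar u_{yy}\ge c$ on $\Sigma$, which gives the bound on $\tilde u_{yy}$. Taylor's formula and \eqref{eq:Theta} give \eqref{eq:tu}.

For $y\le b+\omega/4$ we have $\tilde u=\hat u\ge0$. For larger $y$ we have $u\ge c\omega^2$ and $t+\Pi\le C(t+u)\le C\ell^\kappa u$. There
\[
|\tilde u-u|\le C\ell^\kappa(h/t)(t+\Pi)\le u .
\]
So $\tilde u\ge0$ everywhere.

(\emph{Residual for $y\ge b+\omega$.}) Here $\tilde u=U^h+v+ha+\eps G$ at both times $t$ and $t-h$. We have $\cD^hU^h=-f^h$, $\cD v=\cD G=0$ and $\cD a=\frac12v_{tt}$. Therefore
\[
|\varrho|\le C\sup_{[t-h,t]}\big(h^2|v_{ttt}|+h^2|a_{tt}|+\eps h|G_{tt}|\big).
\]
Lemma \ref{lem:AG} controls every term except $\eps h|p_{tt}|$. That term has norm $O(\eps ht^{-2})$, and $\eps\le Ch\sqrt t$.

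(\emph{Residual for $y<b+\omega$.}) Taylor's formula and the equation for $U_1$ give $\cD^h\Theta=O(\ell^\kappa h^2t^{-2})$. By \eqref{eq:Theta}, the last term of $\tilde u$ then contributes $O(\ell^\kappa h^2t^{-2})$ to $\varrho$. For $y>\tilde b$ consider
\[
\mathcal R=\cD\hat u-\tfrac h2\hat u_{tt}+f+hf_1 .
\]
Freeze $H$, and regard $\mathcal R$ as a function of $t$, $y'=y-h\xi(t,y)$ and $h$. It is smooth up to $y'=b(t)$, and the chain rule gives $|\partial_h^2\mathcal R|\le C\ell^\kappa t^{-2}$. Near a fixed point with $y'>b(t)$ we have $\hat u=u+hH+O(h^2)$ in $C^2$ as $h\to0$. So $\mathcal R=\partial_h\mathcal R=0$ at $h=0$, by Lemma \ref{lem:AG}. Hence $|\mathcal R|\le C\ell^\kappa h^2t^{-2}$.

Suppose that the segment $[t-h,t]\times\{y\}$ does not meet the graph of $\tilde b$. Then Taylor's formula gives $|\varrho|\le C\ell^\kappa h^2t^{-2}$ if $y>\tilde b$, and $\varrho=0$ otherwise. The remaining $y$ lie within $C\ell^\kappa ht^{-1/2}$ of $\tilde b(t)$. For them $|\varrho|\le C\ell^\kappa h/t$, because $\hat u$ is $C^{1,1}$ in time with $|\hat u_{tt}|\le C\ell^\kappa/t$. Both bounds on $\varrho$ follow.
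\end{proof}

\begin{corollary}\label{cor:stab}
Let $d^h=u^h-\tilde u$. Then $\cD^h|d^h|\le|\varrho|$ in the weak sense, and for lattice $t$
\begin{align*}
\|d^h(t)\|_1&\le\|d^h(t_0)\|_1+Ch^{3/2}&&(t\ge t_0),\\
\|d^h(t)\|_\infty&\le C\|d^h(t_0)\|_1+Ch^{3/2}&&(t\ge\bar t/2).
\end{align*}
\end{corollary}

\begin{proof}
Where $d^h>0$ we have $\cD^hu^h=-f^h$. Since $f^h>0$ for $y\le\tilde b$, this gives $\cD^hd^h\le|\varrho|$. Where $d^h<0$ we have $y>\tilde b$, so $\cD^hd^h\ge-|\varrho|$. Kato's inequality yields the first claim, and therefore
\[
|d^h(t)|\le(1-h\cA)^{-1}\big(|d^h(t-h)|+h|\varrho(t)|\big).
\]
The operator $(1-h\cA)^{-j}$ is convolution with a probability density bounded by $C(jh)^{-1/2}$. We iterate, and use Proposition \ref{prop:out} and \eqref{eq:k0}.
\end{proof}

\subsection{The last jumps before the deadline}\label{sec:last}

It remains to prove that $\|d^h(t_0)\|_1=o(\eps)$. We treat the two models together by means of a parameter $\eta\in\{0,h\}$, with $u^0=u$, $U^0=U$ and $f^0=f$. A time $t$ is \emph{admissible} if $\eta=0$ or $t$ is in the lattice.

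The remaining time $t_s$ starts at $t$. It decreases at unit speed if $\eta=0$, and by steps $h$ at rate $1/h$ if $\eta=h$. It reaches zero at a time that we again call $\vartheta$. For $\eta=h$, this is a Gamma variable with mean $t$ and variance $ht$. Let $Z_s=z+\sqrt2B_s$ and
\[
\cP^\eta_tF(z)=\E[F(Z_\vartheta)],\qquad c^\eta(t,z)=\E[Z_\vartheta^-],\qquad \phi^\eta(t,z)=f_0t-c^\eta(t,z).
\]
Up to time $\vartheta$, the probability that $Y$ or $Z$ moves by more than $\lambda\sqrt t$ is at most $C\e^{-c\lambda}$. Also $c^\eta(t,z)\ge c\sqrt t$ for $z\le\sqrt t$. So, for small admissible $t$,
\begin{equation}\label{eq:pos}
\phi^\eta(t,z)>0\quad\Longrightarrow\quad z>\sqrt t .
\end{equation}
Finally, let
\[
\psi(\lambda)=-\log(1-\lambda^2),\qquad S(\zeta)=\sup_{0<\lambda<1}\frac{(\lambda\zeta-1)^+}{\psi(\lambda)} .
\]

The next lemma provides a claim $m^\eta$ whose price almost dominates $(\phi^\eta)^+$, and almost touches it along a curve $t=s^\eta(z)$. It is proved in Appendix \ref{app}.

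\begin{lemma}\label{lem:m}
Fix $\kappa_1>\kappa_0$ and $Q\in\N$. There are $z_Q>0$ and functions $m^\eta,s^\eta,\dot m$, vanishing outside $(0,z_Q)$, with the following properties. The objects $z_Q,m^0,s^0,\dot m$ do not depend on $h$.
\begin{itemize}
\item[(a)] We have $0\le m^\eta\le Cz^2$, $0\le s^\eta\le z^2$ and $|\dot m|\le C\log(1/z)$. The function $s^\eta$ is continuous on $(-\infty,z_Q)$. On $(0,z_Q)$ the function $s^0$ is increasing, and $s^0\sim z^2/(4\log(1/z))$ as $z\to0$. Moreover $s^0-ChL\le s^h\le\max(s^0,ChL)$.
\item[(b)] As $h\to0$, in $L^1((0,\infty),\ud\zeta)$,
\[
\frac{(m^h-m^0-h\dot m)(\sqrt hL\zeta)}{f_0hL}\longrightarrow S(\zeta)-\frac{\zeta^2}4+\frac12 .
\]
\item[(c)] There is a non-increasing $g_h\ge0$ on $(0,\infty)$, with $\int g_h=o(\eps)$ and $g_h\le C\min(hL,h^2L^3z^{-2})$, for which the following holds. Put $M^\eta=\cP^\eta_tm^\eta$ and $g(z)=Cz^2L^{-Q}+g_h(z)$. For admissible $t\le hL^{\kappa_1}$ and $0<z\le h^{1/3}$,
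\[
(\phi^\eta)^+\le M^\eta+g,\qquad\text{and}\qquad(\phi^\eta)^+\ge M^\eta-g\ \text{ if }\ s^\eta(z)-\eta\le t\le s^\eta(z).
\]
\item[(d)] If in addition $t=s^0(z)\ge hL^3$, then $\phi^\eta>0$ and $\phi^\eta\ge M^\eta-g-Ch^2L^3/t$ at $(t,z)$.
\end{itemize}
\end{lemma}

\begin{proposition}\label{prop:in}
For each $\kappa_1>\kappa_0$ there is a function $\Upsilon(t,y)$, independent of $h$, such that $\|\Upsilon(t)\|_1\le C\ell^\kappa\sqrt t$ and
\[
\|d^h(t)-h\Upsilon(t)\|_1=o(\eps)\qquad\text{uniformly for lattice }t\in[t_0,hL^{\kappa_1}].
\]
The exponent $\kappa$ does not depend on $\kappa_1$.
\end{proposition}

\begin{proof}
Take $Q\ge2\kappa_1+6$ in Lemma \ref{lem:m}. In this range of times $\ell\sim2L$. Put $\bar z=\sqrt t\,\ell^2$, and define $z^0$ by $s^0(z^0)=t$, so that $z^0\sim2\sqrt{tL}$. Both $\bar z$ and $z^0$ depend on $t$ only.

(\emph{Step 1: reduction to Brownian motion.}) By \eqref{eq:VI}, $v^\eta=u^\eta-U^\eta$ satisfies
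\[
v^\eta(t,y)=\sup_{\tau\le\vartheta}\E\Big[\e^{-\int_0^\tau r(t_s)\ud s}\,U^\eta(t_\tau,Y_\tau)^-\Big].
\]
The reward is at most $r(0)t$. It vanishes unless $Y_\tau\le Ct$, because $U^\eta\ge\e^y-1-Ct(1+\e^y)$. Also $f^\eta>0$ for $y\le0$, so a positive payoff for $u^\eta$ requires reaching $[0,\infty)$. By the tail bound, $v^\eta\ind_{\{y>\bar z\}}$ and $u^\eta\ind_{\{y<-\bar z\}}$ are smaller in $L^1$ than any power of $h$.

Outside an event whose probability is smaller than any power of $h$, the time $\vartheta$ and the displacement of $Y$ are at most $h^{1/3}/2$. There the discount factor, and the Girsanov density that removes the drift, are $1+O(h^{1/3})$. Hence, for admissible $t'\le t$ and $|y|\le h^{1/3}$,
\begin{equation}\label{eq:Uphi}
U^\eta(t',y)=\big(1+O(h^{1/3})\big)c^\eta(t',-y)-f_0t'+O(h^{5/4}).
\end{equation}
In particular $U^\eta(t',y)^-=\phi^\eta(t',-y)^++O(h^{5/4})$. The same change of measure gives, for $|y|\le\bar z$,
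\begin{equation}\label{eq:vhat}
v^\eta(t,y)=\hat v^\eta(t,-y)+O(h^{5/4}),\qquad \hat v^\eta(t,z):=\sup_{\tau\le\vartheta}\E\big[\phi^\eta(t_\tau,Z_\tau)^+\big].
\end{equation}
Note that $\bar zh^{5/4}=o(h^{3/2})$.

(\emph{Step 2: verification.}) For $|z|\le\bar z$ let
\[
\mathcal E(z)=C\bar z^2L^{-Q}+\E\Big[\sup_{s\le\vartheta}g_h(Z_s)\ind_{\{Z_s>0,\ t_s\le Z_s^2\}}\Big].
\]
The first term also absorbs the event that $Z$ leaves $[-2\bar z,2\bar z]$. The process $M^\eta(t_s,Z_s)$ is a bounded non-negative martingale. By \eqref{eq:pos} and Lemma \ref{lem:m}(c), we get $\hat v^\eta\le M^\eta+\mathcal E$.

If $z\le z^0$, then $s^\eta(z)\le t$ by Lemma \ref{lem:m}(a). Stop at $\tau=\inf\{s:t_s\le s^\eta(Z_s)\}\le\vartheta$. Continuity of $s^\eta$ gives $s^\eta(Z_\tau)-\eta\le t_\tau\le s^\eta(Z_\tau)$. If $Z_\tau\le0$, then $t_\tau=0$ and $(\phi^\eta)^+=M^\eta=0$ at the stopping point. Otherwise Lemma \ref{lem:m}(c) applies. So $\hat v^\eta\ge M^\eta-\mathcal E$ for $z\le z^0$.

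To integrate $\mathcal E$, fix $\lambda>0$. Consider the starting points $z$ for which $Z$ visits $(0,\lambda]$ while $t_s\le\lambda^2$. Their Lebesgue measure is at most $\lambda$ plus the oscillation of $\sqrt2B$ over that period. The period is independent of $B$ and has mean length at most $\lambda^2$, so the expected measure is at most $C\lambda$. Since $g_h$ is a mixture of the functions $\ind_{(0,\lambda]}$,
\[
\int_{-\bar z}^{\bar z}\mathcal E\le C\bar z^3L^{-Q}+C\int_0^\infty g_h=o(\eps).
\]

For $y\le-z^0$ we use monotonicity in $y$, then \eqref{eq:Uphi}, \eqref{eq:vhat} and Lemma \ref{lem:m}(d):
\[
0\le u^\eta(t,y)\le u^\eta(t,-z^0)\le g(z^0)+\mathcal E(z^0)+Ch^2L^3/t+Ch^{5/4}.
\]
Here $\mathcal E(z^0)\le C\bar z^2L^{-Q}+g_h(z^0/2)+ChL\e^{-c\sqrt L}$. By \eqref{eq:k0}, the right-hand side of the last display, multiplied by $\bar z$, is $O(h^{3/2})$. Altogether, in $L^1$,
\begin{equation}\label{eq:inner}
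u^\eta(t,y)=U^\eta(t,y)\ind_{\{y>-z^0\}}+M^\eta(t,-y)\ind_{\{-z^0<y<\bar z\}}+o(\eps).
\end{equation}

(\emph{Step 3: expansion in $h$.}) We have $\cP^h_t=\E[\cP^0_\vartheta]$, and
\[
|\partial_s^i\cP_s^0m^0|\le Cs^{-i}(z^2+s),\qquad|\partial_s^i\cP_s^0\dot m|\le Cs^{-i}\ell(s).
\]
Put $M_1=\cP^0_t\dot m+\frac t2\partial_t^2\cP_t^0m^0$. Expanding around $\vartheta=t$ as in Lemma \ref{lem:lin}, we get for $|z|\le\bar z$
\[
M^h-M^0=hM_1+\cP^h_t(m^h-m^0-h\dot m)+O(\ell^4h^2/t).
\]
Let $\mathsf n_t$ be the centred Gaussian density with variance $2t$. The kernel of $\cP_t^h$ is $\mathsf n_t+o(1)$ in $L^1$, and $\sqrt hL=o(\sqrt t)$. By Lemma \ref{lem: c} below and Lemma \ref{lem:m}(b), the middle term is therefore $\eps\,\mathsf n_t+o(\eps)$ in $L^1$.

We also have $\|\mathsf n_t\ind_{(-z^0,\bar z)}-G(t)\|_1\to0$. Indeed, $z^0/\sqrt t\to\infty$, $G-p$ is localised of order $0$, and the Gaussian $p$ is $O(\ell^\kappa)$ for $y\le b$.

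Subtract the two cases of \eqref{eq:inner}, and then subtract \eqref{eq:tu}. The terms in $\eps$ cancel. With $I=\ind_{\{y>-z^0\}}-\ind_{\{y>b\}}$, we find $d^h=h\Upsilon+\Theta I+o(\eps)$ in $L^1$, where
\[
\Upsilon=U_1I-a\ind_{\{y>b\}}+M_1(t,-y)\ind_{\{-z^0<y<\bar z\}} .
\]
We have $\Pi\le Ct$ at $y=b$. The same holds at $y=-z^0$, by \eqref{eq:Uphi} and $\phi^0(t,z^0)>0$. So $\Pi\le Ct$ on the support of $I$, which has length at most $C\sqrt{t\ell}$. Lemmas \ref{lem:lin} and \ref{lem:AG} now give $\|\Theta I\|_1\le Ch^{3/2}$ and the bound on $\Upsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The signs were established in Proposition \ref{prop:b} and Lemma \ref{lem:AG}.

\begin{proof}[Proof of \eqref{eq:mainu}]
We show that $\Upsilon$ is negligible by comparing two step sizes. Proposition \ref{prop:in} at $t_0$ and Corollary \ref{cor:stab} give an exponent $\kappa_2\ge2$ such that, for all small $h$,
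\begin{equation}\label{eq:crude}
\|d^h(t)\|_1\le Ch^{3/2}L^{\kappa_2}\qquad\text{for all lattice }t\ge t_0 .
\end{equation}
Now take $\kappa_1=\kappa_0+2\kappa_2+1$ and $h'=h/\lceil L^{2\kappa_2}\rceil$. The time $t_0$, defined from $h$, belongs to the lattice of $h'$. It lies in the range of both \eqref{eq:crude} and Proposition \ref{prop:in} for the step $h'$. Since $\Upsilon$ does not depend on the step,
\[
h'\|\Upsilon(t_0)\|_1\le C(h')^{3/2}L^{\kappa_2},\qquad\text{so}\qquad\|\Upsilon(t_0)\|_1\le C\sqrt h .
\]
Proposition \ref{prop:in} for the step $h$ then gives $\|d^h(t_0)\|_1=o(\eps)$. By Corollary \ref{cor:stab}, there is $\delta_h=o(\eps)$, with $\delta_h\ge h^{3/2}$, such that
\begin{equation}\label{eq:sup}
|d^h|\le\delta_h\qquad\text{for }t\ge\bar t/2 .
\end{equation}
Together with \eqref{eq:tu} and \eqref{eq:Theta} at $t=\bar t$, this is \eqref{eq:mainu}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:mainb}]
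By convexity in $\e^y$, $u^h_y(\bar t,\cdot)\to u_y(\bar t,\cdot)$ uniformly on left half-lines. By \eqref{eq:mon}, $u^h(\bar t-h,y)\le u^h(\bar t,y+\gamma h)$. So the equation gives, for $y>b^h(\bar t)$,
\[
u^h_{yy}(\bar t,y)\ge f^h(\bar t,y)-C\sup_{y'\le y+\gamma h}u^h_y(\bar t,y').
\]
Hence $u^h_{yy}(\bar t,\cdot)\ge c$ on $(b^h(\bar t),b(\bar t)+c)$. With \eqref{eq:mainu}, this shows that $b^h(\bar t)\to b(\bar t)$. Let $y_*\le y^*$ be the two points $b^h(\bar t)$ and $\tilde b(\bar t)$. At $y^*$ one of $u^h,\tilde u$ vanishes, so
\begin{equation}\label{eq:nondeg}
|d^h(\bar t,y^*)|\ge c(y^*-y_*)^2 .
\end{equation}

Enlarge $\gamma$ so that it bounds the slope of $\tilde b$ on $[\bar t/2,\bar t]$, and put $\lambda=y-y_*+\gamma(\bar t-t)$. For $t\ge\bar t/2$, both $u^h$ and $\tilde u$ vanish where $\lambda\le0$. Choose a concave $\varphi\in C^{1,1}(\R)$ such that $-h^2\varphi''(y-\tilde b)$ equals the last term of \eqref{eq:rho} and $|\varphi'|\le C$ uniformly in $h$. Set
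\[
\Psi=\delta_h\Big[C_1(1-\e^{-C_2\lambda})+\frac{4(\bar t-t)}{\bar t}\Big]+h^2\big[\varphi(y-\tilde b(t))-\varphi(y_*-\tilde b(\bar t))\big].
\]
For $0\le\lambda\le2$ the last bracket is $O(\lambda+\bar t-t)$, and $\cD^h$ of it is at least $-\varphi''-C$. Fix $C_2$ so that $\cD^h(1-\e^{-C_2\lambda})\ge c$ for $0\le\lambda\le1$. Since $h^2=o(\delta_h)$, for large $C_1$ and small $h$ we have:
\begin{itemize}
\item $\cD^h\Psi\ge|\varrho|$ for $0<\lambda<1$, and $\Psi\ge0$ at $\lambda=0$;
\item $\Psi\ge\delta_h$ for $1\le\lambda\le2$;
\item $\Psi\ge\delta_h$ for $0\le\lambda\le2$ at the first lattice time in $[\bar t/2,\bar t]$.
\end{itemize}
By Corollary \ref{cor:stab}, \eqref{eq:sup} and the maximum principle at each time step, $|d^h|\le\Psi$ for $0\le\lambda\le2$. At $t=\bar t$ this gives $|d^h(\bar t,y^*)|\le C\delta_h(y^*-y_*)$. Comparing with \eqref{eq:nondeg}, we obtain $|b^h(\bar t)-\tilde b(\bar t)|\le C\delta_h$, which is \eqref{eq:mainb}.
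\end{proof}

\subsection{Proof of Theorem \ref{thm:put}}

Take $r=2\mathsf r/\sigma^2$ and $q^h=q=2\mathsf q/\sigma^2$. Since $\cD(1-\e^y)=f$, we have $P=\bar x(u+1-\e^y)$ and $P_N=\bar x(u^h+1-\e^y)$ at time $\bar t$. Likewise $U+1-\e^y$ is the European put, and $U^h+1-\e^y$ is its average over a Gamma maturity with mean $t$ and variance $ht$. Hence $U_1=\frac t2U_{tt}$.

For $y>b$ we have $\cD(\frac t2v_{tt})=\frac12v_{tt}$. Apply It\^o's formula to $\frac t2v_{tt}$ up to $\tau\wedge(t-s)$, and let $s\to0$ using \eqref{eq:hit}. Then \eqref{eq:AG} becomes
\[
A=\tfrac t2u_{tt}-\E\big[\ind_{\{\tau<t\}}D_\tau\tfrac{t-\tau}2u_{tt}(t-\tau,Y_\tau)\big].
\]
The function $u_t-p=v_t-\e^{t(\cA-r)}(f\ind_{\{y<0\}})$ is $O(\ell^\kappa\e^{-y^+/\sqrt t})$. It is annihilated by $\cD$ for $y>b$ and equals $-p$ on the boundary. The same argument gives $G=u_t$. Thus $u_t>0$ for $y>b$, and $\dot b=-G_y/f<0$. The result now follows from Theorem \ref{thm:main}, because $2\eps/\sigma^2\sim\eps_N$.\qed

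\appendix
\section{Construction of the European claim}\label{app}

\begin{lemma}\label{lem:c}\label{lem: c}
We have $\int_0^\infty\big(S(\zeta)-\zeta^2/4+1/2\big)\ud\zeta=c_*\ge1/3$.
\end{lemma}

\begin{proof}
Let $\iota=\lambda\psi'-\psi$. The function $S$ vanishes on $[0,1]$. Beyond $1$ its graph is $(\zeta,S)=(\psi'/\iota,1/\iota)$, with $\lambda$ decreasing from $1$ to $0$. Expanding at $\lambda=0$ gives $S=\zeta^2/4-1/2+O(\zeta^{-2})$, so the integral converges. Two integrations by parts give
\[
\int_0^{\zeta(\lambda)}\Big(S-\frac{\zeta^2}4+\frac12\Big)\ud\zeta
=\Big[\frac{\psi'}{2\iota^2}-\frac{\zeta^3}{12}+\frac\zeta2-\frac1{3\lambda^3}\Big]+\frac13+\int_\lambda^1\Big(\frac1{s^4}-\frac{\psi''(s)}{2\iota(s)^2}\Big)\ud s .
\]
The last integrand is the one in \eqref{eq:c}. It is bounded and non-negative, because
\[
2\lambda^2+(1-\lambda^2)\log(1-\lambda^2)=\lambda^2+\sum_{j\ge2}\frac{\lambda^{2j}}{j(j-1)} .
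\]
So the square bracket has a finite limit as $\lambda\to0$. It is an odd meromorphic function of $\lambda$, and the limit is therefore zero.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:m}]
(\emph{Step 1: saddle point.}) In Steps 1 and 2, $\eta\ge0$ and $t>0$ are real, and $\vartheta$ is a Gamma variable with mean $t$ and variance $\eta t$. By Jensen's inequality $c^\eta$ increases with $t$. Put $\xi=z^2/t$ and $\varsigma=\eta z^2/t^2$. For $z>0$, Laplace inversion gives
\[
c^\eta(t,z)=\frac tz\,\frac1{2\pi\mathrm i}\int_{\lambda_0-\mathrm i\infty}^{\lambda_0+\mathrm i\infty}\exp\Big(-\xi\big[\lambda+\varsigma^{-1}\log(1-\varsigma\lambda^2)\big]\Big)\frac{\ud\lambda}{\lambda^2},
\]
where the bracket is $\lambda-\lambda^2$ if $\varsigma=0$. For small $\varsigma$, take for $\lambda_0$ the non-degenerate critical point of the bracket near $1/2$. It is analytic in $\varsigma$, and the critical value is $I(\varsigma)=\frac14-\frac\varsigma{32}+O(\varsigma^2)$.

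At $\lambda_0+\mathrm is$, the modulus of the exponential is at most
\[
\e^{-\xi I}(1+\varsigma s^2)^{-\xi/\varsigma}\le\e^{-\xi I}(1+s^2)^{-\xi}.
\]
So Laplace's method applies uniformly for small $\varsigma\ge0$. As $\xi\to\infty$,
\begin{equation}\label{eq:saddle}
c^\eta=\tilde c\,\big(1+O(\xi^{-Q})\big),\qquad \tilde c(t,z,\eta)=\frac tz\,\xi^{-1/2}\e^{-\xi I(\varsigma)}\sum_{j<Q}a_j(\varsigma)\xi^{-j},
\end{equation}
with $a_j$ real analytic near $0$ and $a_0(0)>0$.

(\emph{Step 2: iteration.}) Since $\E[(Z_\vartheta-z)^{2j}]=\frac{(2j)!}{j!}\,t(t+\eta)\cdots(t+(j-1)\eta)$, the Taylor approximation of $\cP^\eta_t-1$ is
\[
\cK=\sum_{j=1}^Q\frac{t(t+\eta)\cdots(t+(j-1)\eta)}{j!}\,\partial_z^{2j}.
\]
Let $W_z=[\frac15,\frac3{10}]\cdot z^2/\log(1/z)$. Define $m_0=0$ and
\begin{equation}\label{eq:iter}
m_{i+1}(z,\eta)=\max_{t\in W_z}\big\{f_0t-\tilde c(t,z,\eta)-\cK m_i(t,z,\eta)\big\},\qquad i=0,\dots,Q.
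\end{equation}
To see that this makes sense, fix a small $z_*>0$ and put $\Lambda=\log(1/z_*)$. Rescale by
\[
z=z_*\sz,\qquad t=z_*^2\,\st/\Lambda,\qquad\eta=z_*^2\,\sh/\Lambda^2,
\]
and measure all values in units of $f_0z_*^2/\Lambda$. Then $\tilde c$ becomes $\Lambda^{-1}\e^{\Lambda\Phi}$. For small $\delta$, the function $\Phi$ is holomorphic near the polydisc $|\st-\frac14|\le\frac1{10}$, $|\sz-1|\le\delta$, $|\sh|\le\delta$. There, as $z_*\to0$,
\[
\Phi=\Phi_0+O(\Lambda^{-1}\log\Lambda),\qquad \Phi_0=1-\frac{\sz^2}{\st}\,I\Big(\frac{\sh\sz^2}{\st^2}\Big).
\]
For small $\delta$, the real part of $\partial_\st\Phi_0$ is bounded below by a positive constant. Moreover $\Phi_0$ has exactly one zero in the $\st$-disc. It is simple, and it satisfies
\[
\st_0(\sz,\sh)=\frac{\sz^2}4-\frac\sh2+O(\sh^2),\qquad \st_0(\sz,\sh)=\sh\,S(\sz/\sqrt\sh)\quad\text{for real }\sz\text{ and }\sh>0 .
\]

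Let $k(\st,\sz,\sh)$ be holomorphic, with $k$ and $k_\st$ of size $O(1/\Lambda)$. The critical points in $\st$ of $\st-\Lambda^{-1}\e^{\Lambda\Phi}-k$ include the solutions of
\[
\Phi=\Lambda^{-1}\log\big((1-k_\st)/\Phi_\st\big),
\]
with the principal logarithm. By Rouch\'e's theorem this equation has a unique solution. It is holomorphic in $(\sz,\sh)$ and equals $\st_0+o(1)$, and so does the critical value. For real data it is the only real critical point, and it is the maximiser in \eqref{eq:iter}. The derivative of the critical value with respect to $k$ is minus evaluation at the critical point. So the critical values for $k$ and $k'$ differ by at most $\sup|k-k'|$.

By Cauchy's estimates, the rescaled $\cK$ has norm $O(1/\Lambda)$ from bounded holomorphic functions of $(\sz,\sh)$ to such functions on a smaller polydisc. By induction, on shrinking polydiscs, each $m_i$ with $i\ge1$ is holomorphic and equals $\st_0+o(1)$, and $m_{i+1}-m_i=O(\Lambda^{-i})$. The definition \eqref{eq:iter} does not involve $z_*$, so these local descriptions are consistent.

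Let $m=m_Q$, and let $s(z,\eta)$ be the maximiser that defines $m_{Q+1}$. Put $\dot m=\partial_\eta m(\cdot,0)$. From now on $\Lambda=\log(1/z)$. After reducing $\delta$, Cauchy's estimates give the following for $0<z<z_Q$ and $0\le\eta\le\delta z^2/\Lambda^2$, where $o(1)$ refers to $z\to0$:
\begin{gather}
m/f_0\ \text{ and }\ s\ \text{ equal }\ (z^2/\Lambda)\big(\st_0(1,\eta\Lambda^2/z^2)+o(1)\big),\label{eq:F1}\\
m(z,\eta)=m(z,0)+\eta\dot m(z)+O(\eta^2\Lambda^3/z^2),\qquad\dot m=-\big(\tfrac12f_0+o(1)\big)\Lambda,\label{eq:F2}\\
\partial_zs(z,0)>0,\qquad0\le s(z,0)-s(z,\eta)\le C\eta\Lambda .\label{eq:F3}
\end{gather}
The function $F(t)=f_0t-\tilde c-m-\cK m$ attains its maximum over $W_z$ at $s$. The maximum equals $m_{Q+1}-m_Q=O(z^2\Lambda^{-Q})$. For $|t-s|\le z^2/\Lambda^2$, the factor $\e^{\Lambda\Phi}$ is bounded. Therefore, for such $t$,
\begin{equation}\label{eq:F4}
\tilde c\le Cz^2/\Lambda^2,\qquad|F(t)|\le Cz^2\Lambda^{-Q}+C(t-s)^2\Lambda^2/z^2 .
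\end{equation}

(\emph{Step 3: definitions, and proof of \textup{(a)} and \textup{(b)}.}) On $(0,z_Q)$ let $(m^0,s^0)=(m,s)(\cdot,0)$. Put $\zeta=z/(\sqrt hL)$ and $\zeta_0=\delta^{-1/2}$, and define
\[
(m^h,s^h)=hLS(\zeta)\,(f_0,1)\quad\text{for }\zeta\le\zeta_0,\qquad(m^h,s^h)=(m,s)(z,h)\quad\text{for }\zeta\ge2\zeta_0 .
\]
In between, take the convex combination of the two with weights linear in $\zeta$. The function $S$ is convex and satisfies $S\le\zeta^2/4$. By \eqref{eq:F1}, uniformly for bounded $\zeta$,
\begin{equation}\label{eq:F5}
m^h/f_0\ \text{ and }\ s^h\ \text{ equal }\ hL\big(S(\zeta)+o(1)\big).
\end{equation}
Part (a) follows from \eqref{eq:F1}--\eqref{eq:F3}. Pointwise convergence in (b) follows from \eqref{eq:F1}, \eqref{eq:F2} and \eqref{eq:F5}. The functions in (b) are dominated by $C(1+|\log\zeta|)$ for $\zeta\le2\zeta_0$. Beyond that point they are dominated by $C\zeta^{-2}$, by \eqref{eq:F2}. This proves (b).

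(\emph{Step 4: proof of \textup{(c)} and \textup{(d)} when $\eta=0$ or $\zeta\ge4\zeta_0$.}) Here $\Lambda\ge2L/3$. The Taylor remainder of $m^\eta$ at $z$ of order $2Q+2$ is at most $Cz^2|\Delta/z|^{2Q+2}$, for every increment $\Delta\in\R$. For $|\Delta|\le cz$ this is Cauchy's estimate, and otherwise it follows from the quadratic growth in (a). Hence, for admissible $t\le\max W_z$,
\[
M^\eta=m+\cK m+O(z^2\Lambda^{-Q})=m+o(z^2/\Lambda).
\]
There are three ranges of $t$.
\begin{itemize}
\item To the left of $W_z$, we have $\phi^\eta\le f_0t\le M^\eta$ by \eqref{eq:F1}.
\item In $W_z$, \eqref{eq:saddle} gives $\phi^\eta-M^\eta=F+O(z^2\Lambda^{-Q})$ whenever $c^\eta\le Ct$. This covers all $t$ with $\phi^\eta>0$.
\item At the right end of $W_z$ we have $\Phi\ge1/8$, so $c^\eta>f_0z^2$. By monotonicity in $t$ and \eqref{eq:pos}, $\phi^\eta\le0$ to the right of $W_z$.
\end{itemize}
This proves the upper bound in (c). By \eqref{eq:F4}, the lower bound holds with error $Cz^2L^{-Q}+C\eta^2\Lambda^2/z^2$. In (d) we have $\zeta\to\infty$ and, by \eqref{eq:F3}, $|t-s^\eta(z)|\le ChL\le z^2/\Lambda^2$. So (d) also follows from \eqref{eq:F4}.

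(\emph{Step 5: proof of \textup{(c)} when $\eta=h$ and $\zeta\le4\zeta_0$.}) For $t=kh$ we have $c^h=\sqrt h\,\E(\Xi_k-\zeta L)^+$. Here $\Xi_k$ is a sum of $k$ independent variables with cumulant generating function $\psi$. Recall that $\sqrt h=\e^{-L}$.

Fix $\zeta>0$ and $S'>S(\zeta)$. Then $\sup_\lambda(\lambda\zeta-S'\psi(\lambda))<1$. By Cram\'er's theorem, at $k=\lceil S'L\rceil$ we have $c^h\ge h\e^{cL}>f_0hL^{\kappa_1}$ for small $h$. Now $c^h$ is monotone in $k$ and in $\zeta$, and $S$ is continuous. A finite grid of values of $\zeta$ therefore shows that, uniformly for $\zeta\le4\zeta_0$ and $t\le hL^{\kappa_1}$,
\[
\phi^h(t,z)>0\quad\Longrightarrow\quad t\le hL\big(S(\zeta)+o(1)\big).
\]
For $t\le ChL$ the increment $Z_\vartheta-z$ is $O(\sqrt{hL})=o(\sqrt hL)$ in fourth mean. By \eqref{eq:F5} and (a), $M^h=f_0hL(S(\zeta)+o(1))$ for such $t$. Hence $(\phi^h)^+\le M^h+o(hL)$.

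For the lower bound it suffices to show that $c^h\le Ch$ when $t\le s^h(z)$. Such a $t$ satisfies $t\le hLS(\zeta)$, or else $\zeta\ge\zeta_0$ and $t\le s(z,h)$. In the second case we use \eqref{eq:F4}. In the first we may assume $t>0$. Take the $\lambda>1/\zeta$ that attains $S(\zeta)$. Then
\[
c^h\le\sqrt h\,\lambda^{-1}\e^{k\psi(\lambda)-\lambda\zeta L}\le\sqrt h\,\zeta\,\e^{-L}=\zeta h .
\]
So (c) holds with $g_h(z)=o(hL)\ind_{\{\zeta\le4\zeta_0\}}+Ch\min(1,\zeta^{-2})$. This function is non-increasing and obeys the stated pointwise bounds. Its integral is $o(h^{3/2}L^2)+O(h^{3/2}L)=o(\eps)$.
\end{proof}

\end{document}
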